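\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Convergence of Tabular Conditional Bellman Updates\\ Using a Running Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Herlau and Larsen estimate the expected return, conditional on a future event,
with coupled Bellman updates that divide by a learned probability. We give a
short proof of their convergence theorem. The setting is a finite discounted
episodic problem with a fixed policy, rewards of finite variance, and fixed
per-step event probabilities strictly between zero and one. From any initial
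tables, the expected updates converge geometrically, and the online updates
converge almost surely under Robbins--Monro conditions. Dividing the error by
its running maximum gives boundedness and convergence in one argument, which
quotes only the supermartingale convergence theorem. The argument also covers
$V$-trace targets, where the online result assumes fresh roll-outs and either a
finite trace length or sufficiently truncated weights.
\end{abstract}

\section{Introduction}

Causal questions about an agent often concern an event that has yet to happen.
To measure how much opening a door contributes to reaching a goal, one compares
the return of episodes in which the door is eventually opened with the return of
the other episodes. \citet{herlau} learn these conditional returns by
generalizing Bellman's equation. Their main result, Theorem~1 of that paper,
says that the updates converge even when every quantity in them is bootstrapped.

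To see the difficulty, suppose the chance of eventually opening the door is
$0.1$ in the current state and $0.9$ in the next. The update then multiplies the
next value by about $9\gamma$, where ordinary temporal-difference learning uses
the discount $\gamma$. One step can therefore enlarge the error, and a larger
error produces larger noise. The two probabilities are also only estimates, so
even the mean update need not be a contraction. The standard treatment first
proves that the iterates stay bounded, and then proves that they converge. Can
one argument do both?

Our proof rests on two observations. First, the error divided by its running
maximum is always bounded. If this ratio tends to zero, the maximum changes only
finitely often, and the error itself tends to zero. Second, a change of the
maximum only moves the ratio towards zero. It cannot increase the distance to an
interval $[-q,q]$, so a supermartingale estimate for that distance can ignore
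such changes. No auxiliary noise process, separate stability theorem, or
induction over shrinking boxes is needed.

\paragraph{Related Work:}
The recursions and the convergence claims are due to \citet{herlau}, who also
note that the updates contract when the auxiliary values are exact. They state
their theorems informally and defer the proofs to an appendix that is absent
from the arXiv text and that we have not seen. The formal statements below are
therefore ours. We measure simplicity against the shortest route we know, which
is to apply a general theorem on asynchronous stochastic approximation, with the
proof of that theorem counted.

The closest such theorems are those of \citet{jaakkola} and \citet{tsitsiklis},
extended to vanishing perturbations by \citet[Section~4.3]{ndp} and
\citet{singh}. Lemma~\ref{lem} is a minor variant of them, and our contribution
is its proof. Rescaling is already present in this work. Jaakkola et al.\
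combine a scale-invariance lemma with a decomposition of the error, an iterated
bound and the theorem of \citet{dvoretzky}. Tsitsiklis rescales and restarts
noise averages to prove boundedness, and then obtains convergence by a second
induction. Our stopped supermartingale is that of \citet{rs}, and the squared
distance to an interval is a device from proofs of Dvoretzky's theorem.

Among later treatments, \citet{karandikar} develop the Robbins--Siegmund method
for block asynchronous updates, starting from a scalar noise recursion.
\citet{regehr} give an elementary proof for $Q$-learning through an
action-replay process. \citet{chandak} obtains finite-time bounds by noise
averaging and induction, for a fixed contraction and a common deterministic step
size.

\section{Methods}

The following assumptions hold throughout. A Markov decision process has
finitely many actions, a finite set $\cS$ of non-terminal states, and an
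absorbing state $\dagger$ that yields no reward. The policy $\pi$ is fixed, and
the problem is episodic: under $\pi$, the state $\dagger$ can be reached from
every state. Rewards have finite variance, $0\le\gamma<1$, and the return is
$Y=\sum_{t\ge0}\gamma^tR_{t+1}$. A finite horizon is covered by including the
time in the state. We write $\EE_s$ for expectation given $S_0=s$, and
$\|\cdot\|$ for the maximum norm on $\cS$.

\subsection{Causal Variables and Conditional Returns}

Fix a function $\Phi$ with $0<\Phi<1$ on $\cS$ and $\Phi(\dagger)=0$, and put
$\bar\Phi=1-\Phi$. Given the trajectory, draw independent
$Z_t\sim\mathrm{Bern}(\Phi(S_t))$. The causal variable is $Z=\max_tZ_t$. For
$z\in\{0,1\}$, define
\[
v(s)=\EE_sY,\qquad p^z(s)=\PP_s(Z=z),\qquad v^\infty=p^1,\qquad
v^z(s)=\EE_s[Y\mid Z=z].
\]
On $\cS$ we have $p^1\ge\Phi>0$. Also $p^0>0$, since along a finite path to
$\dagger$ all $Z_t$ vanish with positive probability. Thus $v^z$ is well defined
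on $\cS$, and we set $v^z(\dagger)=0$. Let
\[
\lambda=\max\Big\{\gamma,\ \max_{s\in\cS}\bar\Phi(s)\Big\}\in(0,1).
\]

\subsection{Bellman Updates}

The learner stores four tables $V,V^\infty,V^0,V^1$, all zero at $\dagger$.
Write $P^1=V^\infty$ and $P^0=1-V^\infty$. For a transition $(s,r,s')$, the
target of a table $U$ is $H+G\,U(s')$, where\footnote{These are the recursions
to which Theorem~1 of \citet{herlau} refers. The tabular update in their
experiments prints $V^\infty(s_t)$ in the numerator, where their recursion has
the successor state.}
\begin{equation}\label{coef}
\begin{array}{ccc}
\toprule
U & H & G\\
\midrule
V & r & \gamma\\[2pt]
V^\infty & \Phi(s) & \bar\Phi(s)\\[4pt]
V^z & \quad\dfrac{z\Phi(s)V(s)+\bar\Phi(s)P^z(s')\,r}{P^z(s)}\quad
    & \dfrac{\gamma\bar\Phi(s)P^z(s')}{P^z(s)}\\[8pt]
\bottomrule
\end{array}
\end{equation}
To allow every initialization, we read a fraction with zero denominator as $0$.
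This case never arises if $V^\infty$ starts in $(0,1)$ on $\cS$.

The \emph{expected method} updates all tables and states at once:
\begin{equation}\label{sync}
U_{k+1}(s)=\EE_s[H+G\,U_k(S_1)].
\end{equation}
The \emph{online method} uses one transition $(s_k,r_k,s_k')$:
\begin{equation}\label{online}
U_{k+1}(s)=(1-\alpha_k(s))U_k(s)+\alpha_k(s)\,[H+G\,U_k(s_k')],
\end{equation}
with $\alpha_k(s)\in[0,1]$ and $\alpha_k(s)=0$ for $s\ne s_k$. In both methods,
$H$ and $G$ are computed from the tables at step $k$.

The history $\cF_k$ contains the initial tables, the earlier transitions, the
state $s_k$ and the learning rates up to step $k$. Given $\cF_k$, the pair
$(r_k,s_k')$ has the law of $(R_1,S_1)$ under $\PP_{s_k}$. This includes
following $\pi$ through consecutive episodes. Each table may have its own rates.
The Robbins--Monro conditions, which entail infinitely many visits to each
state, are
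\begin{equation}\label{rm}
\sum_k\alpha_k(s)=\infty,\qquad \sum_k\alpha_k(s)^2<\infty
\qquad\text{almost surely, for all }s\in\cS.
\end{equation}
The following theorem is proved in Appendix~\ref{appA}.

\begin{theorem}[Convergence]\label{T1}
Under the standing assumptions, let the initial tables be arbitrary, and
possibly random.
\begin{enumerate}
\item[(i)] The expected method converges geometrically to
$(v,v^\infty,v^0,v^1)$. Its error is $O(k\lambda^k)$, with a constant that may
depend on the initial tables.
\item[(ii)] If the rates of each table satisfy \eqref{rm}, the online method
converges almost surely to the same values.
\end{enumerate}
\end{theorem}

\subsection{Off-Policy Updates Using $V$-Trace Targets}

Now let actions be drawn from a fixed policy $\mu$, with $\mu(a|s)>0$ whenever
$\pi(a|s)>0$. Choose $0<\bar c\le\bar\rho<\infty$ and $1\le n\le\infty$. Let
$c_t$ and $\rho_t$ be the ratio $\pi(A_t|S_t)/\mu(A_t|S_t)$ truncated at
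$\bar c$ and $\bar\rho$, respectively. For a roll-out that reaches $\dagger$ at
time $T$, the $V$-trace target \citep{espeholt,herlau} is
\begin{equation}\label{trace}
U(S_0)+\sum_{t<\min(n,T)}\Big(\prod_{\ell<t}c_\ell G_\ell\Big)
\rho_t\,[H_t+G_tU(S_{t+1})-U(S_t)],
\end{equation}
where $H_t,G_t$ are the coefficients \eqref{coef} of $(S_t,R_{t+1},S_{t+1})$.
Truncation changes the policy being evaluated to
\[
\tilde\pi(a|s)=\frac{\min\{\bar\rho\mu(a|s),\pi(a|s)\}}{D(s)},\qquad
D(s)=\sum_a\min\{\bar\rho\mu(a|s),\pi(a|s)\}\in(0,1].
\]
Appendix~\ref{appB} derives the following version of Theorem~2 of
\citet{herlau}.

\begin{theorem}[$V$-trace convergence]\label{T2}
In this setting, use the target \eqref{trace} for all four tables, with
arbitrary initial values. Put $\beta=1-(1-\lambda)\min_sD(s)<1$.
\begin{enumerate}
\item[(i)] The expected method converges to the values $(v,v^\infty,v^0,v^1)$ of
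$\tilde\pi$, with error $O(k\beta^k)$.
\item[(ii)] Suppose that \eqref{rm} holds, that step $k$ uses a fresh roll-out
from $s_k$, and that $n<\infty$ or $\bar c\lambda^2<1$. Then the online method
converges almost surely to the same values.
\end{enumerate}
For all sufficiently large $\bar\rho$ we have $\tilde\pi=\pi$, so the bias
vanishes.
\end{theorem}

\section{Example}

The condition ``$n<\infty$ or $\bar c\lambda^2<1$'' does not appear in the
informal $V$-trace statement of \citet{herlau}. It is no restriction for
episodes of bounded length, where $n=\infty$ is equivalent to a finite $n$. In
general it cannot simply be deleted from Theorem~\ref{T2}(ii).

Take one state and two actions. The action \emph{stay} returns to that state
with reward $0$, and \emph{stop} terminates with a reward of $\pm1$ decided by a
fair coin. Let $\pi(\text{stay})=2/3$, $\mu(\text{stay})=1/8$, $\gamma=3/4$,
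$\bar c=\bar\rho=6$, $n=\infty$ and $\alpha_k=(k+1)^{-2/3}$. After $N$ stays,
the final reward contributes $\pm\frac8{21}4^N$ to the target of $V$, with a
sign independent of the rest of the target. The event $\alpha_k4^N\ge1$ is the
event $8^N\ge k+1$, which has probability at least $1/(8(k+1))$. Hence
\[
\PP\big(|V_{k+1}-V_k|\ge\tfrac8{21}\ \big|\ \cF_k\big)\ge\frac1{16(k+1)}.
\]
These bounds have infinite sum. By the conditional Borel--Cantelli lemma,
infinitely many such jumps occur almost surely, and $V_k$ does not converge.

\section{Conclusion}

Conditioning on a future event replaces the discount by a random factor that may
exceed one, but has mean at most $\gamma$. Bootstrapping adds a perturbation
whose relative size tends to zero. After division by the running maximum of the
error, these facts give the inequality $L\le\lambda L$ for the limit superior
$L$ of the normalized error, and both boundedness and convergence follow. The
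results concern tables, with the policy and $\Phi$ held fixed. They make no
claim about neural approximations or about learning $\Phi$.

\appendix

\section{Convergence of the Bellman Updates}\label{appA}

We quote one result: a supermartingale that is bounded below by a constant
converges almost surely to a finite limit \citep[Chapter~11]{williams}. Write
$\EE_k=\EE[\,\cdot\mid\cF_k]$. The symbols $O$ and $o$ refer to $k\to\infty$
along a sample path, so their constants may be random.

\subsection{The Running Maximum}

\begin{lemma}\label{lem}
Let $x_k\in\mathbb{R}^{\cS}$ and $\alpha_k\in[0,1]^{\cS}$ be
$\cF_k$-measurable, and assume \eqref{rm}. Let $y_k\in\mathbb{R}$ be
$\cF_{k+1}$-measurable, with $\EE_ky_k^2<\infty$ and
\[
x_{k+1}(s)=(1-\alpha_k(s))x_k(s)+\alpha_k(s)y_k\qquad(s\in\cS).
\]
Suppose that for some $\beta\in[0,1)$, almost surely,
\begin{equation}\label{hyp}
|\EE_ky_k|\le\beta\|x_k\|+o(1)(1+\|x_k\|),\qquad
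\EE_ky_k^2\le O(1)(1+\|x_k\|)^2.
\end{equation}
Then $x_k\to0$ almost surely.
\end{lemma}

\begin{proof}
Put
\[
M_k=\max\{1,\|x_0\|,\dots,\|x_k\|\},\qquad
\hat x_k=\frac{x_k}{M_k},\qquad \hat y_k=\frac{y_k}{M_k},\qquad
L=\limsup_k\|\hat x_k\|\le1.
\]
It suffices to show $L=0$. Indeed, $M_k>M_{k-1}$ forces $\|\hat x_k\|=1$. So if
$L=0$, then $M_k$ is eventually constant and $x_k=M_k\hat x_k\to0$.

Let $m_k$ and $\sigma_k^2$ be the mean and variance of $\hat y_k$ given $\cF_k$.
Since $1+\|x_k\|\le2M_k$, \eqref{hyp} gives
\begin{equation}\label{scaled}
\limsup_k|m_k|\le\beta L,\qquad \sup_k\sigma_k^2<\infty.
\end{equation}
Fix a state $s$ and a rational $q>0$, and abbreviate $\alpha_k(s)$ to
$\alpha_k$. Let $\xi_k$ be the point of $J=[-q,q]$ nearest to $\hat x_k(s)$, and
let $d_k=(\hat x_k(s)-\xi_k)^2\le1$. We have
\[
\hat x_{k+1}(s)=\frac{M_k}{M_{k+1}}
\big[(1-\alpha_k)\hat x_k(s)+\alpha_k\hat y_k\big],
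\]
and the factor $M_k/M_{k+1}\in(0,1]$ cannot increase the distance to $J$. If
$m_k\in J$, then $(1-\alpha_k)\xi_k+\alpha_km_k\in J$, and therefore
\[
d_{k+1}\le\big[(1-\alpha_k)(\hat x_k(s)-\xi_k)+\alpha_k(\hat y_k-m_k)\big]^2.
\]
The cross term has conditional mean zero. If $m_k\notin J$, we use
$d_{k+1}\le1$. In both cases,
\[
\EE_kd_{k+1}\le(1-\alpha_k)d_k+b_k,\qquad
b_k=\alpha_k^2\sigma_k^2+\one\{m_k\notin J\}.
\]
For an integer $B\ge1$, stop the process $d_k+\sum_{j<k}(\alpha_jd_j-b_j)$ at
the first $k$ with $b_0+\dots+b_k>B$. The stopped process is a supermartingale
bounded below by $-B$, so it converges almost surely.

On the event $\{\beta L<q\}$, \eqref{rm} and \eqref{scaled} give
$\sum_kb_k<\infty$, so for large $B$ the process is never stopped. It follows
that $\sum_k\alpha_kd_k<\infty$ and that $d_k$ converges. The limit is $0$
because $\sum_k\alpha_k=\infty$. This holds for each of the finitely many $s$,
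so $L\le q$ almost surely on $\{\beta L<q\}$. Taking all rational $q>0$ gives
$L\le\beta L$, and hence $L=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}

\paragraph{The true values:}
Let $Z'$ and $Y'$ be the causal variable and the return counted from time $1$.
Then
\[
\one\{Z=z\}=zZ_0+(1-Z_0)\one\{Z'=z\},\qquad Y=R_1+\gamma Y'.
\]
Under $\PP_s$, the variable $Z_0$ is independent of the trajectory and of $Z'$.
Given $(R_1,S_1)$, the pair $(Z',Y')$ has the law of $(Z,Y)$ under $\PP_{S_1}$.
Taking expectations of the two identities and of their product, we obtain
\begin{align*}
p^z(s)&=z\Phi(s)+\bar\Phi(s)\,\EE_s\,p^z(S_1),\\
v(s)&=\EE_s[R_1+\gamma v(S_1)],\\
p^z(s)v^z(s)&=z\Phi(s)v(s)+\bar\Phi(s)\,
\EE_s\big[p^z(S_1)(R_1+\gamma v^z(S_1))\big].
\end{align*}
Let $U$ be any of the four tables and $u$ its true value. Let $h,g$ be its
coefficients \eqref{coef} evaluated at $V=v$ and $V^\infty=v^\infty$. The
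identities above give
\begin{equation}\label{fixed}
u(s)=\EE_s[h+g\,u(S_1)],\qquad g\ge0,\qquad \EE_sg\le\lambda.
\end{equation}
For $U=V^z$, the last bound holds because
$\EE_sg=\gamma(p^z(s)-z\Phi(s))/p^z(s)\le\gamma$.

\paragraph{The error of a target:}
Let $\varepsilon_k$ be the least number such that, at step $k$,
\begin{equation}\label{eps}
|H-h|+|G-g|\le\varepsilon_k(1+|r|)\qquad\text{for all }(s,r,s').
\end{equation}
It is finite, and it is zero for $V$ and $V^\infty$. For $V^z$, the quantity $G$
and the two coefficients of the affine map $r\mapsto H$ are rational functions
of $(V,V^\infty)$. Their denominator equals $p^z(s)>0$ at the true values, so
they are Lipschitz nearby. Thus
\begin{equation}\label{lip}
\varepsilon_k=O(\eta_k)\quad\text{whenever}\quad
\eta_k:=\|V_k-v\|+\|V^\infty_k-v^\infty\|\to0.
\end{equation}
Put $x_k=U_k-u$. For a transition $(s,r,s')$, the target minus $u(s)$ is
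\[
y_k=[h+g\,u(s')-u(s)]+g\,x_k(s')+[(H-h)+(G-g)U_k(s')].
\]
Average over the transition, with the tables held fixed. By \eqref{fixed}, the
first bracket has mean zero, and it has finite variance. The factor $g$ is
bounded and nonnegative, with mean at most $\lambda$. The last bracket is at
most $\varepsilon_k(1+|r|)(1+\|u\|+\|x_k\|)$ in absolute value. Hence, for a
constant $K$,
\begin{equation}\label{key}
|\EE_sy_k|\le\lambda\|x_k\|+K\varepsilon_k(1+\|x_k\|),\qquad
\EE_sy_k^2\le K(1+\varepsilon_k)^2(1+\|x_k\|)^2.
\end{equation}

\paragraph{Part (i):}
Here $x_{k+1}(s)=\EE_sy_k$. For $V$ and $V^\infty$, \eqref{key} gives
$\|x_k\|\le\lambda^k\|x_0\|$. For $V^z$, \eqref{lip} and \eqref{key} then give
\[
\|x_{k+1}\|\le\lambda\|x_k\|+O(\lambda^k)(1+\|x_k\|).
\]
The right side is eventually at most $\frac{1+\lambda}2\|x_k\|+1$, so $x_k$ is
bounded. Consequently $\lambda^{-k}\|x_k\|$ increases by at most a constant at
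each step, and $\|x_k\|=O(k\lambda^k)$.

\paragraph{Part (ii):}
Subtracting $u(s)$ from \eqref{online} gives the recursion of Lemma~\ref{lem}.
By \eqref{key} at $s=s_k$, condition \eqref{hyp} holds with $\beta=\lambda$
whenever $\varepsilon_k\to0$ almost surely. Apply the lemma first to $V$ and
$V^\infty$, for which $\varepsilon_k=0$. Then $\eta_k\to0$ almost surely, and by
\eqref{lip} the lemma applies to $V^0$ and $V^1$. \qed

\paragraph{Order of the updates:}
The theorem also holds if $V$ and $V^\infty$ are updated first and their new
entries are used in the target of $V^z$. In (i), we still have
$\varepsilon_k=O(\lambda^k)$. In (ii), these two tables converge and the rates
tend to zero. Their new entries therefore differ from the old ones by
$o(1)(1+|r|)$ and $o(1)$, respectively, uniformly over transitions. Since $H$ is
linear in $(V(s),r)$, \eqref{eps} still holds with $\varepsilon_k\to0$.

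\section{Convergence of the $V$-Trace Updates}\label{appB}

We prove Theorem~\ref{T2} by establishing the analogue of \eqref{key}. The
policies $\tilde\pi$ and $\pi$ have the same support, so $\tilde\pi$ satisfies
the standing assumptions. In this appendix $u,h,g$ and $\eta_k$ refer to
$\tilde\pi$.

\paragraph{Exact coefficients:}
This step is a matrix form of the positivity argument of \citet{munos} and
\citet{espeholt}. Regard $D$ as a diagonal matrix. For $x\in\mathbb{R}^{\cS}$,
extended by $x(\dagger)=0$, define
\[
(Ax)(s)=\EE^\mu_s[\rho_0\,g\,x(S_1)],\qquad
(Cx)(s)=\EE^\mu_s[c_0\,g\,x(S_1)].
\]
Then $0\le C\le A$ entrywise. For an integrable function $X$ of the first
transition, $\EE^\mu_s[\rho_0X]=D(s)\EE^{\tilde\pi}_sX$. With $x=U-u$,
\eqref{fixed} therefore gives
\[
A\one\le\lambda D\one,\qquad
\EE^\mu_s\big[\rho_0(h+g\,U(S_1)-U(s))\big]=((A-D)x)(s).
\]
By the Markov property, the target \eqref{trace} computed with $h,g$ has mean
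$u+Q_nx$, where
\[
Q_n=I+\sum_{t<n}C^t(A-D)=(I-D)+(A-C)+CQ_{n-1},\qquad Q_0=I.
\]
The second expression shows by induction that $Q_n\ge0$. As
$(A-D)\one\le0$, the first shows that
$Q_n\one\le\one+(A-D)\one\le\beta\one$ for $n\ge1$. Thus
$\|Q_nx\|\le\beta\|x\|$. Since $C\one\le\lambda\one$, the series converges and
the bound extends to $n=\infty$. The estimate below justifies exchanging that
series with the expectation.

\paragraph{Bootstrapped coefficients:}
For $V$ and $V^\infty$, the coefficients are exact and
$0\le\prod_{\ell<t}G_\ell\le\lambda^t$. For $V^z$, this product is zero if a
denominator vanishes, and otherwise it telescopes:
\[
\prod_{\ell<t}G_\ell=\frac{P^z(S_t)}{P^z(S_0)}\prod_{\ell<t}\gamma\bar\Phi(S_\ell).
\]
It thus contains only one ratio of estimates, whatever the value of $t$. Put
\[
W_t=\one\{t<T\}\,\lambda^t\,c_0\cdots c_{t-1}\,(1+|R_{t+1}|).
\]
At step $k$, the $t$-th summand of \eqref{trace} is at most
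$K_k(1+\|x_k\|)W_t$ in absolute value, where $K_k$ is finite and depends only on
$(V_k,V_k^\infty)$. For $V$ and $V^\infty$, we can take $K_k$ constant. For
$V^z$, suppose $\eta_k\to0$. The Lipschitz argument for \eqref{lip} then shows
that $K_k=O(1)$, and that replacing $H,G$ by $h,g$ changes the summand by at
most $O(\eta_k)(1+\|x_k\|)W_t$, uniformly in $t$ and the roll-out.

Since $\EE^\mu_sc_0\le1$ and $\EE^\mu_sc_0^2\le\bar c$, successive conditioning
gives a constant $K'$ with
\[
\EE^\mu_sW_t\le K'\lambda^t,\qquad \EE^\mu_sW_t^2\le K'(\bar c\lambda^2)^t.
\]
So $\sum_{t<n}W_t$ always has finite mean. By Minkowski's inequality, it has a
finite second moment if $n<\infty$ or $\bar c\lambda^2<1$.

Let $y_k$ be the target \eqref{trace} minus $u(S_0)$. For $V$ and $V^\infty$, we
have shown that $|\EE^\mu_sy_k|\le\beta\|x_k\|$. For $V^z$, provided
$\eta_k\to0$, we have shown that
\[
|\EE^\mu_sy_k|\le\beta\|x_k\|+O(\eta_k)(1+\|x_k\|).
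\]
In both cases, the hypotheses of (ii) also give
$\EE^\mu_sy_k^2\le O(1)(1+\|x_k\|)^2$. Parts (i) and (ii) now follow exactly as
in Appendix~\ref{appA}, with $\beta$ in place of $\lambda$. Finally, once
$\bar\rho$ exceeds the finitely many ratios $\pi(a|s)/\mu(a|s)$ with
$\mu(a|s)>0$, we have $D\equiv1$ and $\tilde\pi=\pi$. \qed

\end{document}
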